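# THE BEST ORDER ATTAINABLE BY SCALAR WEIGHTS IN A MULTI-POINT FAMILY OF SUPER-HALLEY METHODS FOR CONVEX POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-point super-Halley family studied by Argyros and George contains a weight $P$, an exponent $\theta$ and a real parameter $\delta$. We determine how far a scalar power series $P$, chosen independently of $b$, can raise the local order for the equations $\nabla\varphi(x)=b$. Here $\varphi$ is real analytic, with positive definite Hessian, on an open convex subset of $\mathbb R^d$. The weighted substep has order at most four unless $\varphi$ is a direct sum of solutions of an explicit ordinary differential equation and of log-determinant barriers of symmetric cones. Its best order is $4$, $5$, $6$ or $\infty$, and we identify the potentials in each case. If $\theta\ge2$ and $\varphi'''(x)u$ is invertible for some $x$ and $u$, the complete method has order exactly two higher, for all but at most $d$ values of $\delta$. Examples are given.

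*2020 Mathematics Subject Classification*: 65H10, 65J15, 17C20.

*Key words and phrases*: super-Halley method, local convergence, order of convergence, lower bound, Euclidean Jordan algebra.

## 1. Introduction

We ask how fast a family of high order methods can approximate a solution $x^*$ of

$$F(x)=b \tag{1.1}$$

when its parameters may be adapted to the operator $F$ but must serve for every right-hand side $b$. This is the situation when roots, logarithms or inverses of matrices are computed by iteration.

The family is defined for $n=0,1,2,\dots$ by

$$\begin{aligned}
u_n&=F'(x_n)^{-1}(F(x_n)-b), & z_n&=x_n-\tfrac13u_n,\\
K_n&=F'(x_n)^{-1}F''(z_n)u_n, & v_n&=x_n-H(K_n)u_n,\\
G_n&=F'(x_n)^{-1}F''(z_n)(v_n-x_n),\quad & x_{n+1}&=v_n-(I-G_n+\delta G_n^2)F'(x_n)^{-1}(F(v_n)-b),
\end{aligned}\tag{1.2}$$

where

$$H(t)=1+\tfrac12t+\tfrac12t^2+t^\theta P(t).$$

Wang, Kou and Shi [11] proved semilocal convergence with R-order $5+q$ when $F'''$ is $q$-Hölder continuous, $\theta\ge3$ and $|\delta|\le1$. Argyros and George [2] gave a local analysis that uses only two derivatives and admits every $\theta\ge1$, every real $\delta$ and every bounded $P$. These are upper bounds on the error, and they leave open what a good choice of the parameters can gain.

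Weights such as $H$ go back at least to Gander [5]. For scalar $n$th roots, Hernández and Romero [6] obtained any prescribed order by a choice of coefficients. Halley's method is exact for fractional linear functions (see [10]), and its relation to a matrix Schwarzian derivative is studied in [13].

As a motivating example, take

$$X^2=B,\qquad e^X=B,\qquad -X^{-1}=B.$$

For positive numbers $X$, each equation has a weight that gives $v_0=x^*$ from every nearby starting point. For positive definite matrices of size at least two, we shall see that this remains true for the third equation. For the first two, no scalar weight gives $v_0$ an order above four.

We explain this by a classification. Let $F=\nabla\varphi$, where $\varphi$ is real analytic with positive definite Hessian on an open convex subset of $\mathbb R^d$, and let $P$ range over the real power series convergent near zero. The best order of the substep $x_n\mapsto v_n$ is then as follows. The list is understood up to affine changes of variables, affine terms, and quadratic summands in separate variables.

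- It is $\infty$ for separable sums of a single convex power, of $e^t$, or of $t\ln t$, and for sums of log-determinant barriers of symmetric cones.
- It is $6$ for separable sums of the two powers $t^{(15\pm\sqrt{33})/6}$, both occurring.
- It is $5$ for the remaining direct sums of solutions of the differential equation (2.4) below, with a common parameter $k$. Barriers are allowed as summands when $k=13/4$.
- It is $4$ for every other potential.

In the last case, every weight has an error bounded below by a multiple of $\|x_0-x^*\|^4$, for almost every $b$ and along almost every direction of approach. Theorem 2.6 transfers the result to the complete method, for $\theta\ge2$ and all but at most $d$ values of $\delta$, provided that some $F''(x)u$ is invertible.

The closest classification known to us is due to Hildebrand [7]. He related the potentials whose third derivative is parallel for the Hessian metric to Jordan algebras, and characterized the barriers in this way. A one-point version for hyperbolic polynomials is in [12]. Parallelism is the fourth order equation $S=0$ in the notation of (2.14). Our equation has order five and also has solutions with $S\ne0$, so the main task is to find all the possible tensors $S$. We borrow Peirce decompositions from Jordan theory [1, 4, 9], and the device of maximizing a cubic form from Ejiri [3]; see also [8].

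Section 2 contains the analysis and Section 3 the examples.

## 2. Local convergence analysis

Throughout, $D\subseteq\mathbb R^d$ is open and convex, $\varphi:D\to\mathbb R$ is real analytic with positive definite Hessian, and $F=\nabla\varphi$. A *weight* is a real power series $H(t)=1+p_1t+p_2t^2+\cdots$ convergent near zero. We put

$$k=6p_3 .$$

Apply (1.2) with $b=F(x^*)$ and $x_0=x=x^*+h$, and omit the index $0$. Then $v-x^*$ is analytic in $(x^*,h)$ near $D\times\{0\}$. The *order* $\omega(H)$ is the lowest degree in $h$ of a term of its expansion that does not vanish identically in $(x^*,h)$. If there is no such term, then $v=x^*$ for small $h$, and $\omega(H)=\infty$. We define $\bar\omega(H,\delta)$ in the same way from $x_1-x^*$, and set

$$\omega^*=\sup_H\omega(H).$$

A nonzero analytic function vanishes only on a null set. Hence a finite order $\omega$ gives the upper bound $O(\|h\|^\omega)$ at every $x^*$, and also the lower bound

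$$\lim_{t\to0}\frac{\|v-x^*\|}{|t|^{\omega}}>0\qquad(h=th_0)\quad\text{for almost every }(x^*,h_0). \tag{2.1}$$

Since $u=h+O(\|h\|^2)$, orders can equally be computed in the variables $(x,u)$.

We say that $\varphi$ *splits into the blocks* $\varphi_1,\dots,\varphi_r$ if it is their sum, up to an affine function and after an invertible affine change of variables, and the $\varphi_i$ depend on disjoint groups of variables. Method (1.2) is affine invariant and acts on each block separately. The order of a sum is therefore the least order of its blocks. Quadratic blocks have infinite order.

At each $x\in D$ define an inner product, a commutative product and two multilinear maps by

$$\langle a,w\rangle=\varphi''(x)(a,w),\qquad aw=L_aw=F'(x)^{-1}F''(x)(a,w),$$

$$T=F'(x)^{-1}F'''(x),\qquad R=F'(x)^{-1}F^{(4)}(x).$$

We write $|a|^2=\langle a,a\rangle$, $T(u)=T(u,u,u)$, $R(u)=R(u,u,u,u)$, and

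$$u^3=uu^2,\qquad u^4=uu^3,\qquad W(u)=u^2u^2-u^4.$$

Pairing the product, $T$ or $R$ with one more vector gives the symmetric form $\varphi'''$, $\varphi^{(4)}$ or $\varphi^{(5)}$. In particular, $L_a$ is self-adjoint.

**Lemma 2.1.** *Suppose that $\varphi$ is not quadratic. Then $\omega(H)\ge3$ if and only if $p_1=1/2$, and $\omega(H)\ge4$ if and only if $p_1=p_2=1/2$. In the latter case, $\omega(H)\ge5$ if and only if*

$$R(u)=6T(u,u,u^2)-9u^2u^2+(12k-36)u^4\quad\text{for all }x,u. \tag{2.2}$$

*Moreover, (2.2) implies*

$$T(u,u,u^2)-uT(u)=kW(u). \tag{2.3}$$

*Proof.* Expanding $b=F(x-h)$ gives $u=h-\frac12h^2+\frac16T(h)-\frac1{24}R(h)+\cdots$. Therefore

$$\begin{aligned}
h={}&u+\tfrac12u^2+\tfrac12u^3-\tfrac16T(u)\\
&+\tfrac12u^4+\tfrac18u^2u^2-\tfrac16uT(u)-\tfrac14T(u,u,u^2)+\tfrac1{24}R(u)+O(|u|^5).
\end{aligned}$$

Also

$$K=L_u-\tfrac13T(u,u,\cdot)+\tfrac1{18}R(u,u,u,\cdot)+O(|u|^4).$$

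The quadratic term of $v-x^*=h-H(K)u$ is $(\frac12-p_1)u^2$. If $p_1=\frac12$, the cubic term is $(\frac12-p_2)u^3$, and $\langle u^3,u\rangle=|u^2|^2\not\equiv0$. If $p_1=p_2=\frac12$, the quartic term is

$$\tfrac1{72}\big[R(u)-6T(u,u,u^2)+9u^2u^2-(12k-36)u^4\big].$$

This proves the assertions about the order.

Now pair (2.2) with $u$, use $\langle u^2u^2,u\rangle=\langle u^4,u\rangle$, and take the gradient in $u$. We get

$$5R(u)=18T(u,u,u^2)+12uT(u)+(12k-45)(u^2u^2+4u^4).$$

Comparison with five times (2.2) gives (2.3). ∎

In one variable, with $f=\varphi'$, equation (2.2) reads

$$f'^2f^{(4)}-6f'f''f'''=(12k-45)f''^3. \tag{2.4}$$

A nonquadratic function of one variable has *index* $c\in\mathbb R$ if $f'f'''=cf''^2$. Up to affine changes and positive factors, these functions are:

- the convex powers $\pm t^\gamma$ on $t>0$, with $\gamma\ne0,1,2$ and $c=(\gamma-3)/(\gamma-2)$;
- $e^t$, $-\ln t$ and $t\ln t$, with $c=1$, $3/2$ and $2$, respectively.

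A *barrier* is a function $-\alpha\ln\det x$, $\alpha>0$, on an open convex subset of the open cone of squares of a simple Euclidean Jordan algebra. We assign it the index $3/2$.

We use the following known facts about finite-dimensional real commutative algebras.

**(J1)** The identity $W=0$ implies power-associativity [1]. A power-associative algebra in which a sum of squares vanishes only if all the squared elements vanish is a unital Euclidean Jordan algebra [9].

**(J2)** A Euclidean Jordan algebra is a direct sum of simple ideals. In a simple one, every inner product making all $L_a$ self-adjoint is a positive multiple of $\operatorname{tr}(aw)$. Every element is diagonal in some Jordan frame, and the gradient of $\ln\det x$ for the trace form is $x^{-1}$. Every point of the open cone is the image of the unit under a linear automorphism of the cone that multiplies $\det$ by a constant [4, Chapter III].

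For $c\in\mathbb R$ define, by continuity when $c=1$ or $c=2$,

$$K_c(u)=u\Big(1+\frac{(c-1)u}3\Big)^{-c/(c-1)},\qquad h_c(u)=\int_0^u\big(1-(2-c)t\big)^{-1/(2-c)}\,dt.$$

Let $H_c$ be the weight determined by

$$H_c(K_c(u))=h_c(u)/u, \tag{2.5}$$

and put $c_\pm=(7\pm\sqrt{33})/4$.

**Lemma 2.2.**

(a) *For a block of index $c$, the number $\omega(H)-1$ is the order of vanishing of $H-H_c$ at zero.*

(b) *A nonquadratic function of one variable with $\omega(H)\ge6$ has an index.*

(c) *Let $c\ne c'$. Then $H_c-H_{c'}=O(t^5)$ if and only if $\{c,c'\}=\{c_+,c_-\}$. The difference is never $O(t^6)$.*

*Proof.* (a) In one variable, rescale so that $f'(x)=f''(x)=1$ at the starting point. Then $f'(x-h)=(1+(c-1)h)^{-1/(c-1)}$, which gives $K=K_c(u)$ and $h=h_c(u)$. Thus $v-x^*=(H_c(K)-H(K))u$.

For a barrier, (J2) lets us assume that $x$ is the unit. Choose a Jordan frame in which $x^*$ is diagonal. The map $F(x)=-\alpha x^{-1}$ preserves the span of the frame and acts there coordinatewise. The step therefore consists of scalar steps for $-\alpha\ln t$, and has the same order.

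(b) Put $y_j=f^{(j+1)}/f'$ and $y=y_1$, so that $y_{j+1}=y_j'+yy_j$. Continuing the expansions of Lemma 2.1, we find that the coefficient of $u^5$ in $v-x^*$ is

$$\frac{105y^4-105y^2y_2+10y_2^2+15yy_3-y_4}{120}+\frac{y_4}{324}-\frac{y_2^2+yy_3}{18}+p_3y^2y_2-p_4y^4 .$$

With $\kappa=12k-45$, equation (2.4) gives

$$y_3=6yy_2+\kappa y^3,\qquad y_4=6y_2^2+(3\kappa+30)y^2y_2+4\kappa y^4 .$$

So the coefficient equals $-y_2^2/270+C_1y^2y_2+C_2y^4$ with constants $C_1,C_2$. If it vanishes, then $y_2/y^2$ is locally constant where $y\neq0$. Analyticity gives (b).

(c) Lagrange inversion in (2.5) shows that the coefficient of $t^j$ in $H_c$ is

$$p_j(c)=\frac1j\sum_{i=1}^j\frac{i\prod_{l=0}^{i-1}(1+l(2-c))}{(i+1)!}\cdot\frac{\prod_{l=0}^{j-i-1}(jc-l(c-1))}{3^{j-i}(j-i)!}.$$

Hence $p_1(c)=p_2(c)=\frac12$ and

$$\begin{aligned}
72\,p_3(c)&=45-7c+2c^2,\\
3240\,p_4(c)&=2835-1069c+344c^2-12c^3,\\
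19440\,p_5(c)&=25515-16011c+6285c^2-762c^3+72c^4.
\end{aligned}\tag{2.6}$$

Take the divided differences of the right-hand sides at $c,c'$. The first vanishes exactly when $c+c'=7/2$. The second then equals $12(cc'-1)$. If also $cc'=1$, the third equals $-3$. The numbers with sum $7/2$ and product $1$ are $c_\pm$. ∎

In particular, barriers satisfy (2.2) with $k=6p_3(3/2)=13/4$. The next two lemmas lead to a converse.

**Lemma 2.3.** *Assume (2.2). Let $e\ne0$ satisfy $e^2=e$ at a point $x$, and suppose that all eigenvalues of $L_e$ on $e^\perp$ are less than $1$. Then*

$$e^\perp=V\oplus Z,\qquad V=\ker(L_e-\tfrac12I),\qquad Z=\ker L_e .$$

*Moreover, $T(e)=ce$ for some $c$, and $T(e,e,w)=ew$ for $w\perp e$.*

*If $V\ne0$, then $k=13/4$ and $c=3/2$. In that case, for small $t$, the operator $F'(x)^{-1}F'(x+te)$ acts on $\mathbb Re$, $V$, $Z$ as multiplication by $y^2$, $y$, $1$, respectively, where $y=(1-t/2)^{-1}$.*

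*Proof.* *Step 1: restriction to a line.* By (2.3), $T(e)=eT(e)$, so $T(e)\in\mathbb Re$. At the point $x+te$, keeping the vector $e$ fixed, put

$$m=m_1=L_e,\qquad m_2=T(e,e,\cdot),\qquad m_3=R(e,e,e,\cdot).$$

Then $m_j'=m_{j+1}-mm_j$ for $j=1,2$.

Let $\xi,\eta$ be the classes of $me$ and $m_2e$ modulo $\mathbb Re$. By (2.2), the class of $m_3e$ is $O(\|\xi\|+\|\eta\|)$. The same then holds for $\xi'$ and $\eta'$. Since $\xi(0)=\eta(0)=0$, Gronwall's inequality gives $\xi=\eta=0$. Thus $m_je=y_je$, where $y=y_1$ satisfies $y(0)=1$, and

$$y'=y_2-y^2,\qquad y_2'=y_3-yy_2,\qquad y_3=6yy_2+(12k-45)y^3 .$$

It follows that $F'(x+te)e$ stays proportional to $F'(x)e$. So $e^\perp$ does not depend on $t$, and it is invariant under the self-adjoint operators $m_j$.

Differentiate (2.3) in $u$ at $u=e$. On $e^\perp$ we obtain

$$2ym_2+2m_2m-3mm_2=y_2m-km(2m-y)(m-y).$$

Taking adjoints shows that $m$ and $m_2$ commute. Differentiating (2.2) as well, we arrive at

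$$\begin{aligned}
(2y-m)m_2&=y_2m-km(2m-y)(m-y),\\
m_3&=3(y+m)m_2-9ym^2+(3k-9)(2m^3+ym^2+y^2m).
\end{aligned}\tag{2.7}$$

For small $t$ the operator $2y-m$ is invertible. Hence $m'=m_2-m^2$ is a rational function of $m$ with scalar coefficients. By uniqueness for this differential equation, $m$ remains diagonal in an eigenbasis of $m(0)$, and so do $m_2$ and $m_3$. A zero diagonal entry of $m$ remains zero, and the corresponding entry of $m_2$ vanishes.

*Step 2: a nonzero entry.* Write the corresponding entries of $m,m_2,m_3$ as $y\mu$, $y^2\mu\nu$, $y^3\mu\rho$, and put $c=y_2/y^2$. For small $t$ we have $\mu\neq0,1$. Equations (2.7) become

$$\begin{aligned}
c&=(2-\mu)\nu+k(2\mu-1)(\mu-1),\\
\rho&=3(1+\mu)\nu-9\mu+(3k-9)(2\mu^2+\mu+1).
\end{aligned}\tag{2.8}$$

With a dot denoting $y^{-1}d/dt$, we also have

$$\dot\mu=\mu(\nu-\mu-c+1),\qquad \dot\nu=\rho-\nu^2-(c-1)\nu,\qquad \dot c=-2c^2+7c+12k-45. \tag{2.9}$$

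If $\mu$ is constant, these equations give

$$\nu=c+\mu-1,\qquad c=2-\mu+k(2\mu-1),\qquad \rho=\nu(\nu+c-1),\qquad \dot c=0. \tag{2.10}$$

*Step 3: exclusion of $\mu\ne1/2$.* Suppose that $\mu\ne\frac12$ on an interval of values of $t$, and let $w$ be the corresponding eigenvector. We use (2.3) at the point $x+te+\varepsilon w$, with

$$u=e+\varepsilon rw,\qquad r=\frac{y\mu(\nu-1)}{1-2\mu}.$$

Differentiation with respect to the base point obeys

$$\partial_w(e^2)=T(e,e,w)-we^2,\qquad \partial_wT(e)=R(e,e,e,w)-wT(e).$$

Our choice of $r$ therefore gives $u^2=yu+O(\varepsilon^2)$. Likewise

$$T(u)=y_2u+\varepsilon\tau w+O(\varepsilon^2),\qquad \tau=y^3\mu(\rho-c)-ry^2(c-3\mu\nu).$$

Now $W(u)=O(\varepsilon^2)$, so (2.3) yields $(y-L_u)T(u)=O(\varepsilon^2)$. Thus $y(1-\mu)\tau=0$, that is,

$$(\nu-1)(c-3\mu\nu)+(2\mu-1)(\rho-c)=0. \tag{2.11}$$

By (2.8), the left-hand side equals $(2\mu-1)g_1$, where

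$$g_1=-2\nu^2+\big(3+4\mu+k(\mu-1)\big)\nu+k(4\mu^2+5\mu+3)-9(2\mu^2+2\mu+1).$$

Differentiating the first equation of (2.8) gives

$$(2-\mu)\dot\nu+\big(k(4\mu-3)-\nu\big)\dot\mu-\dot c=0.$$

By (2.8) and (2.9), this left-hand side equals $(1-\mu)g_2$, where

$$\begin{aligned}
g_2={}&2\nu^2+\big(2\mu-6+k(6-11\mu)\big)\nu+27-18\mu^2\\
&+k(10\mu^2+8\mu-13)+k^2(3\mu-2)(2\mu-1).
\end{aligned}$$

Hence $g_1=g_2=0$. Dividing $g_1+g_2$ by $2\mu-1$, we get

$$(3-5k)\nu+(3k^2+7k-18)\mu=2k^2-10k+18. \tag{2.12}$$

Suppose first that $\mu$ is not constant. Then (2.12) forces $k\ne3/5$, so $\nu$ is an affine function of $\mu$, and $c,\rho$ are polynomials in $\mu$. Equation (2.11) and the relation $\dot\nu=(d\nu/d\mu)\dot\mu$ become polynomial identities in $\mu$. Evaluated at $\mu=0$, they give

$$\rho=c\nu,\qquad \rho=\nu^2+(c-1)\nu.$$

So the value of $\nu$ at $\mu=0$ is $0$ or $1$. By (2.12), either $2k^2-10k+18=0$ or $2k^2-5k+15=0$. Neither equation has a real root.

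Suppose next that $\mu$ is constant. By (2.10), the left-hand side of (2.11) is

$$(\mu-1)(c-1-\mu)(c-2+\mu)=k(k-1)(\mu-1)(2\mu-1)^2 .$$

So $k\in\{0,1\}$. For these values, the equation $\dot c=0$ in (2.9) has no real root $c$. Both cases are impossible.

*Step 4: conclusion.* Every nonzero entry has $\mu\equiv\frac12$. By (2.9) and (2.10), it follows that $c=\frac32$, $\nu=1$ and $k=\frac{13}4$. Then $y'=y^2/2$, so $y=(1-t/2)^{-1}$. The last assertion follows by integrating $\frac d{dt}F'(x+te)=F'(x+te)m$. ∎

Define

$$Q(a_1,a_2,a_3)=\tfrac12\big[(a_1a_2)a_3+(a_2a_3)a_1+(a_3a_1)a_2\big] \tag{2.13}$$

and

$$S=T-Q,\qquad s(a_1,a_2,a_3,a_4)=\langle S(a_1,a_2,a_3),a_4\rangle. \tag{2.14}$$

The form $s$ is symmetric, and we abbreviate $s(u)=s(u,u,u,u)$. With $\lambda=k-\frac12$, identity (2.3) becomes

$$S(u,u,u^2)-uS(u,u,u)=\lambda W(u). \tag{2.15}$$

**Lemma 2.4.** *Under the hypotheses of Lemma 2.3, $Z$ is a subalgebra, and*

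$$a^2w=2a(aw)\qquad(a\in Z,\ w\in Z^\perp).$$

*If $\pi$ is the orthogonal projection onto $Z$, then*

$$s(u)=s(\pi u)+\sigma\langle u,e\rangle^4$$

*for a constant $\sigma$, which vanishes if $V\ne0$.*

*Proof.* *Step 1: the components of $s$ that contain $e$.* Lemma 2.3 gives $S(e,e,e)=(c-\frac32)e$, and $S(e,e,w)=0$ for $w\perp e$.

Let $w_1,w_2,w_3\perp e$ be eigenvectors of $L_e$, with eigenvalues $\mu_1,\mu_2,\mu_3$. Put $A=s(e,w_1,w_2,w_3)$ and $C=\langle w_1w_2,w_3\rangle$. Differentiate (2.15) at $u=e$ in the directions $w_1,w_2$, and pair with $w_3$. The result is

$$(1+2\mu_1+2\mu_2-3\mu_3)A=\lambda C\Big[2\mu_3+4\mu_1\mu_2-\mu_1^2-\mu_2^2-\mu_3^2-(\mu_3+\tfrac12)(\mu_1+\mu_2)\Big].$$

The triple $(0,0,0)$ gives $A=0$. This proves the lemma when $V=0$, since $\langle a^2,e\rangle=0$ for $a\in Z$.

Assume from now on that $V\ne0$, so that $\lambda=11/4$ and $S(e,e,e)=0$. The other triples give:

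| $(\mu_1,\mu_2,\mu_3)$ | relation |
|---|---|
| $(0,0,\frac12)$ | $A=-\frac32\lambda C$ |
| $(0,\frac12,0)$ | $A=-\frac14\lambda C$ |
| $(\frac12,\frac12,0)$ | $A=0$ |
| $(\frac12,\frac12,\frac12)$ | $A=\frac{11}{24}C$ |

Since $A$ and $C$ are symmetric, the first two rows imply $A=C=0$ whenever two of the vectors lie in $Z$ and one lies in $V$.

For $w\in V$ let $\gamma(t)=\varphi'''(x+te)(w,w,w)$. By Lemma 2.3, the vector $e/y$ is an idempotent at $x+te$, with the same eigenspaces. Thus everything we prove at $x$ also holds at $x+te$ for small $t$. The last row and (2.14) give

$$\gamma'=\big(\tfrac{11}{24}+\tfrac34\big)y\gamma=\tfrac{29}{24}y\gamma,\qquad\text{so}\qquad \gamma''(0)=\tfrac{29}{24}\cdot\tfrac{41}{24}\,\gamma(0).$$

On the other hand, put $u=e+w$ in (2.2), pair with $e$, and collect the terms cubic in $w$. Using $u^2=e+w+w^2$ and $u(eu)=e+\frac34w+\frac12w^2$, we find at $t=0$ that

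$$4\gamma''=6(\gamma'+\gamma)-9\gamma+3\cdot\tfrac54\gamma=8\gamma .$$

The two formulas for $\gamma''(0)$ force $\gamma(0)=0$. By polarization, we have now shown that

$$s(e,\cdot,\cdot,\cdot)=0,\qquad ZZ\subseteq Z,\qquad ZV\subseteq V,\qquad VV\subseteq\mathbb Re\oplus Z. \tag{2.16}$$

*Step 2: the mixed components.* Differentiate (2.15) in $u$ in the direction $e$, and pair with a vector $z$. By (2.16),

$$\begin{aligned}
&2s(u,u,eu,z)-s(u,u,u,ez)\\
&\qquad=\lambda\big[4\langle u^2,(eu)z\rangle-\langle u^2,u(ez)\rangle-\langle eu^2,uz\rangle-2\langle u(eu),uz\rangle\big].
\end{aligned}\tag{2.17}$$

Let $a\in Z$ and $w\in V$. The choices $(u,z)=(a,w)$ and $(u,z)=(w,a)$ give

$$s(a,a,a,w)=s(w,w,w,a)=0.$$

Put $\Gamma=\langle a^2,w^2\rangle-2|aw|^2$. Take $u=a+w$, first with $z=a$ and then with $z=w$, and collect the terms quadratic in both $a$ and $w$. We obtain in turn

$$2s(a,a,w,w)=-\lambda\Gamma,\qquad -\tfrac12s(a,a,w,w)=\tfrac32\lambda\Gamma .$$

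So $s(a,a,w,w)=\Gamma=0$. The self-adjoint operator $L_{a^2}-2L_a^2$ preserves $V$, and hence vanishes on $V$. It also vanishes at $e$.

*Step 3: the restriction of $s$ to $V$.* Let $\alpha$ and $\beta$ be the squared norms of the components of $w^2$ in $\mathbb Re$ and in $Z$. Taking $u=z=w$ in (2.17) gives $s(w)=\lambda(\beta-\alpha)$. Therefore

$$\varphi^{(4)}(w,w,w,w)=\tfrac{11}4(\beta-\alpha)+\tfrac32(\alpha+\beta). \tag{2.18}$$

We follow this identity along $x+te$. By Lemma 2.3, both $\varphi''(e,e)$ and $\varphi'''(w,w,e)$ are proportional to $y^2$, so $\alpha$ is proportional to $y^2$. By (2.14) and (2.16),

$$\frac d{dt}\varphi'''(w,w,a)=\frac y2\,\varphi'''(w,w,a)\qquad(a\in Z).$$

Thus $\varphi'''(w,w,a)$ is proportional to $y$. The inner product on $Z$ is constant, so $\beta$ is also proportional to $y^2$. Since $(y^2)'(0)=1$, the value of $\varphi^{(5)}(x)(w,w,w,w,e)$ equals the right-hand side of (2.18).

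But (2.2) with $u=w$, paired with $e$, gives

$$\varphi^{(5)}(x)(w,w,w,w,e)=6\big(\alpha+\tfrac12\beta\big)-9\alpha+\tfrac32(\alpha+\beta)=3(\beta-\alpha)+\tfrac32(\alpha+\beta).$$

Hence $\alpha=\beta$ and $s(w)=0$. Together with Steps 1 and 2, this shows that $s(u)=s(\pi u)$. ∎

We can now give the main result.

**Theorem 2.5.** *Let $\varphi$ be real analytic and nonquadratic, with positive definite Hessian, on an open convex set $D\subseteq\mathbb R^d$.*

(a) *A weight $H$ has $\omega(H)\ge5$ if and only if $p_1=p_2=1/2$ and $\varphi$ splits into blocks of the following kinds:*

- *functions of one variable whose derivative satisfies (2.4) with $k=6p_3$;*
- *barriers, which are allowed only if $p_3=13/24$.*

(b) *$\omega^*=\infty$ if and only if $\varphi$ splits into blocks of one common index $c$ and possibly quadratic blocks. The weight $H_c$ then gives $v_0=x^*$ for every $x^*\in D$ and every $x_0$ sufficiently close to $x^*$.*

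(c) *$\omega^*=6$ if and only if $\varphi$ splits into blocks of the indices $c_+$ and $c_-$, both occurring, and possibly quadratic blocks.*

(d) *In the remaining cases, $\omega^*=5$ if $\varphi$ splits as in (a) for some $k$, and $\omega^*=4$ otherwise.*

*Proof.* The blocks in (a) satisfy (2.2), so the condition is sufficient by Lemma 2.1. Conversely, assume (2.2). We work at a point $x$ where the linear map $a\mapsto L_a$ has maximal rank.

*Step 1: the form $s$.* Starting from $Z_0=\mathbb R^d$, we construct idempotents $e_1,e_2,\dots$ with positive semidefinite $L_{e_i}$, such that $Z_j=\bigcap_{i\le j}\ker L_{e_i}$ is a subalgebra and

$$a^2w=2a(aw)\qquad(a\in Z_j,\ w\in Z_j^\perp), \tag{2.19}$$

$$s(u)=s(\pi_ju)+\sum_{i\le j}\sigma_i\langle u,e_i\rangle^4. \tag{2.20}$$

Here $\pi_j$ is the orthogonal projection onto $Z_j$, and $\sigma_i=0$ unless $\mathbb Re_i$ is an ideal.

Suppose that the cubic form $\langle a^2,a\rangle$ does not vanish on $Z_j$. Let its maximum $M>0$ on the unit sphere of $Z_j$ be attained at $a$. The first and second order conditions for a maximum give

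$$a^2=Ma,\qquad \langle aw,w\rangle\le\tfrac12M|w|^2\quad(w\in Z_j,\ w\perp a).$$

So $e_{j+1}=a/M$ is an idempotent whose eigenvalues on $Z_j\cap a^\perp$ are at most $\frac12$. By (2.19), its eigenvalues on $Z_j^\perp$ are $0$ or $\frac12$. Thus Lemmas 2.3 and 2.4 apply to it.

In the notation of those lemmas, $Z_{j+1}=Z_j\cap Z$ is a subalgebra and $Z_{j+1}^\perp=Z_j^\perp+Z^\perp$. This gives (2.19) for $j+1$. The projections $\pi$ and $\pi_j$ commute, and $e_1,\dots,e_j\in Z$. This gives (2.20) for $j+1$; note that $\mathbb Re_{j+1}$ is an ideal when $V=0$.

The construction ends with a subalgebra $N=Z_r$ on which the cubic form, and hence the product, vanishes. For $a\in N$, (2.19) yields $L_a^2=0$, and so $L_a=0$.

By the choice of $x$, such an $a$ extends to a smooth local vector field with $\varphi'''(a,\cdot,\cdot)=0$. Differentiating $\varphi'''(a,a,a)=0$ in the direction $a$ gives $\varphi^{(4)}(a,a,a,a)=0$. Thus $s$ vanishes on $N$, and

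$$s(u)=\sum_{i\le r}\sigma_i\langle u,e_i\rangle^4. \tag{2.21}$$

*Step 2: the algebra.* The space $N^\perp$ is an ideal. If $k\ne13/4$, then $V=0$ at every stage, and $N^\perp$ is the orthogonal sum of the ideals $\mathbb Re_i$.

Let $k=13/4$. Only one-dimensional ideals contribute to (2.21), so the left-hand side of (2.15) vanishes. Hence $W=0$. The operator $\sum_iL_{e_i}$ is positive definite on $N^\perp$. Pairing with $\sum_ie_i$ therefore shows that a sum of squares of nonzero elements of $N^\perp$ cannot vanish. By (J1) and (J2), $N^\perp$ is a direct sum of simple Euclidean Jordan algebras. The summands are orthogonal, because they are unital ideals and all $L_a$ are self-adjoint. By (2.21), $s$ is supported on the one-dimensional summands.

*Step 3: the potential.* We construct a function $\tilde\varphi(h)$ as a sum of blocks.

- On $N$, take $\frac12|h|^2$. This splits into one-variable solutions of (2.4).
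- On each one-dimensional summand, take a local solution of (2.4) whose potential has the same second, third and fourth derivatives as $\varphi$.
- On each other summand, write $\langle a,w\rangle=\beta\operatorname{tr}(aw)$ and take $-4\beta\ln\det(\mathbf 1-h/2)$.

The derivatives of orders $2,3,4$ of the last function at zero are $\beta\operatorname{tr}h^2$, $\beta\operatorname{tr}h^3$ and $\frac32\beta\operatorname{tr}h^4$. By (2.14) and (2.21), the functions $\tilde\varphi(h)$ and $\varphi(x+h)$ therefore have the same derivatives of orders $2,3,4$ at zero.

Both satisfy (2.2). After polarization, this equation expresses the fifth derivative of the potential rationally in terms of the second, third and fourth. By induction, all higher derivatives agree too. The two functions thus differ near zero by an affine function.

By analyticity, the mixed derivatives between the blocks vanish throughout $D$. Since $D$ is convex, $\varphi$ splits on all of $D$. Equation (2.4), and the identity $\exp(-\varphi_i/\alpha)=\det$ for a barrier block, persist by analytic continuation. The latter identity also keeps the domain of that block inside its cone. This proves (a).

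*Step 4: higher orders.* Lemma 2.1 gives $\omega^*\ge4$. Suppose that $\omega(H)\ge6$. By (a) and Lemma 2.2(a),(b), every nonquadratic block has an index $c$, and $H-H_c=O(t^5)$ for each index that occurs.

If only one index occurs, then $\omega(H_c)=\infty$. Otherwise Lemma 2.2(c) shows that the indices are exactly $c_+$ and $c_-$. For such a sum, the same lemma gives $\omega(H_{c_+})=6$ and excludes order $7$. This proves (b), (c) and (d). ∎

For the complete method, put

$$M_\delta(x,u)=(1-\delta)L_u^2-\tfrac16T(u,u,\cdot),\qquad \Delta=\{\delta\in\mathbb R:\det M_\delta\equiv0\}.$$

**Theorem 2.6.** *Let $\varphi$ be as in Theorem 2.5, and suppose that $F''(x)u$ is invertible for some $x\in D$ and $u\in\mathbb R^d$. Then $\Delta$ has at most $d$ elements. For every weight with $p_1=1/2$, in particular whenever $\theta\ge2$, we have $\bar\omega(H,\delta)\ge\omega(H)+2$, and*

$$\bar\omega(H,\delta)=\omega(H)+2\qquad\text{for }\delta\notin\Delta .$$

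*For a fixed weight of this kind, equality fails for at most one $\delta$. For each $\delta\notin\Delta$, the best order of method (1.2) over these weights is $\omega^*+2\in\{6,7,8,\infty\}$.*

*Proof.* By Lemma 2.1, $v-x^*=O(|u|^3)$. Hence

$$I-G+\delta G^2=I+L_h-\tfrac13T(u,u,\cdot)+\delta L_u^2+O(|u|^3)$$

and

$$F'(x)^{-1}(F(v)-b)=\big[I-L_h+\tfrac12T(u,u,\cdot)+O(|u|^3)\big](v-x^*).$$

It follows that

$$x_1-x^*=\big[M_\delta(x,u)+O(|u|^3)\big](v-x^*). \tag{2.22}$$

This gives the inequality, and settles the case $\omega(H)=\infty$.

At a pair $(x,u)$ where $L_u$ is invertible, $\det M_\delta$ is a polynomial of degree $d$ in $\delta$. So $\Delta$ has at most $d$ elements.

Let $E(x,u)\not\equiv0$ be the leading term of $v-x^*$. If $\delta\notin\Delta$, then $M_\delta$ is invertible on a dense open set, and so $M_\delta E\not\equiv0$. If $M_\delta E\equiv0$ for two values of $\delta$, then $L_u^2E\equiv0$. This is impossible, because $L_u$ is also invertible on a dense open set. The last assertion follows from Theorem 2.5, since the optimal weights have $p_1=1/2$. ∎

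**Remark 2.7.**

1. A convergent power series $P(K(x))$ is bounded near $x^*$, as required in [2]. All the optimal weights can be written with $\theta=3$. By Lemma 2.1, the choices $\theta=1,2$ with $P(0)\ne0$ lower the order of the substep to $\theta+1$.

2. Exceptional values of $\delta$ do occur. If $F$ is a quadratic map, then $M_1=0$, and (2.22) gives $\bar\omega(H,1)\ge\omega(H)+3$ whenever $p_1=1/2$.

3. Positive definiteness cannot be weakened to invertibility. For $\varphi(\xi,\eta)=\xi\eta+\xi^4$ we have $K^2=0$, and every weight with $p_1=1/2$ gives $v_0=x^*$. The algebra is nilpotent with nonzero product when $\xi\ne0$, so $\varphi$ does not split into functions of one variable or barriers.

4. The orders considered here are one-step orders in the sense of (2.1). We make no claim about weights that depend on $b$ or have operator coefficients, or about maps that are not gradients. Nor do we classify the order of the complete method when $\delta\in\Delta$ or $p_1\ne1/2$.

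## 3. Examples

In one variable, $\Delta$ is empty unless $\varphi$ has an index $c$, in which case $\Delta=\{1-c/6\}$.

**Example 3.1 (order six).** Let $f(x)=x^3\ln x^2+x^5-x^4$, the test function of [2], on a small interval around $1$. Its first five derivatives at $1$ are $3$, $18$, $58$, $108$, $108$. The function

$$\frac{f'^2f^{(4)}-6f'f''f'''}{f''^3}$$

has derivative $-325/81$ at $1$, so (2.4) fails for every $k$. Thus $\omega^*=4$ and $\Delta=\emptyset$. Method (1.2) has order exactly $6$ for every $\theta\ge3$, every convergent power series $P$ and every $\delta$.

**Example 3.2 (order seven).** For $k=13/4$, equation (2.4) says that $(1/f')'''=0$. It is satisfied by $f(x)=\arctan x$ and by $f(x)=\ln\frac{x}{1-x}$, and neither potential has an index. The choice $\theta=3$, $P=13/24$ gives order $7$ for every $\delta$. No weight with $\theta\ge2$ does better.

**Example 3.3 (order eight).** On $(0,\infty)^2$ let

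$$F(\xi,\eta)=\big(\xi^{(9+\sqrt{33})/6},\ \eta^{(9-\sqrt{33})/6}\big).$$

The two blocks have the indices $c_-$ and $c_+$. By (2.6), the choice

$$\theta=3,\qquad P(t)=\frac{43}{72}+\frac{2533}{3240}\,t$$

gives substep order $6$ on each block. A given $\delta$ is exceptional for at most one block, so method (1.2) has order $8$ for every $\delta$. For $\delta\ne1-c_\pm/6$, no weight with $\theta\ge2$ does better.

**Example 3.4 (matrix equations).** Let $f$ be real analytic and not affine, with $f'>0$ on an open interval. Let $F(X)=f(X)$ on the real symmetric matrices of a fixed size at least two whose spectrum lies in that interval. This is the gradient of $\operatorname{tr}g(X)$, where $g'=f$. The Hessian is positive definite because the divided differences of $f$ are positive.

At $X=tI$ with $f''(t)\ne0$, the element

$$e=\frac{f'(t)}{f''(t)}\operatorname{diag}(1,0,\dots,0)$$

is an idempotent. Its eigenvalues on $e^\perp$ are $0$ and $\frac12$, both occurring, and $T(e)=(f'f'''/f''^2)e$. If $\omega(H)\ge5$, Lemma 2.3 gives $f'f'''=\frac32f''^2$, so $f$ is fractional linear.

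For every other $f$ we have $\omega^*=4$. This includes $X^2=B$ on the positive definite matrices, and $e^X=B$.

For $F(X)=-X^{-1}$ on the positive definite matrices, take the weight defined by

$$H\Big(\frac{u}{(1+u/6)^3}\Big)=\frac1{1-u/2},\qquad H(t)=1+\frac t2+\frac{t^2}2+\frac{13}{24}t^3+\frac{131}{216}t^4+\cdots.$$

It gives $v_0=x^*$ from every sufficiently close starting point, for matrices of every size.
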